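# The Price of Index Policies in Bad Arm Existence Checking

Claude

*Autonomous unpublished manuscript*

### How Far Can a Per-Arm Index Go?

**Abstract.** In bad arm existence checking, a player must decide with few draws whether any of $K$ arms has a loss mean above a threshold. The policy $\mathrm{APT_P}$ proposed for this problem is a *static index policy*: it scores each arm from that arm's own history and draws the top scorer. We determine how good such a policy can be. For fixed thresholds and error rate, every static index policy, with any stopping condition, needs $\Omega(K^{1/3})$ times the optimal expected number of draws on some instance. An explicit index stays within this factor on all instances, up to logarithms. If the index must also treat all arms alike and not use $K$, the optimal exponent is $\sqrt2-1$. An index that depends on the round number loses only logarithmic factors, so the polynomial loss is caused by the form of the policy.

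## 1 Introduction

A specimen or a machine is declared faulty as soon as one of its many parts is found anomalous. When measurements are slow and noisy, the inspector keeps facing the same choice: measure an ambiguous part again, or move on to a fresh one. Tabata, Nakamura, Honda and Komatsuzaki (2019) formalized this as the *bad arm existence checking* (BAEC) problem. Given thresholds $\theta_L<\theta_U$, the player must answer "positive" if some arm has loss mean at least $\theta_U$, and "negative" if all means are below $\theta_L$, with error probability at most $\delta$.

Their algorithms combine a stopping condition with a policy that draws the arm of largest index. Their policy $\mathrm{APT_P}$ uses the index $\sqrt{n_i}(\hat\mu_i-\theta)$, where $n_i$ and $\hat\mu_i$ are the number of draws and the sample mean of arm $i$. It performed well in their experiments, and they left a fuller theory of it open. The same index drives the parameter-free algorithm APGAI of Jourdan, Delahaye-Duriez and Réda (2026).

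This index is *static*: it depends only on the arm's own history. Static indices have a strong record. The Gittins (1979) index is exactly optimal for discounted Bayesian bandits. APT (Locatelli et al. 2016) and lil'UCB (Jamieson et al. 2014) are optimal up to logarithmic factors for thresholding and for best arm identification. It is therefore natural to hope that $\mathrm{APT_P}$, or a better index of the same kind, is nearly optimal for existence checking.

Existence checking is close to good arm identification (Kano et al. 2019), and both are well understood as $\delta\to0$ (Kaufmann et al. 2018; Degenne and Koolen 2019). For identifying one good arm at finite $\delta$, Li and Cheung (2026), building on Katz-Samuels and Jamieson (2020), determined the instance-wise complexity up to logarithms. Their algorithm alternates between parallel searches on nested sets of arms, and their work does not say whether one index could do the same job. The negative results that we know for this problem concern particular indices. Jourdan et al. (2026) show that APGAI is asymptotically suboptimal, and Li and Cheung (2025) observe very long runs of it. Gore and Kalyanakrishnan (2026) study limitations of per-arm indices as a class, but for regret minimization.

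We show that every static index is polynomially suboptimal, and we find the exact exponent. We measure an algorithm by its *competitive ratio*, the largest factor by which its expected stopping time exceeds the best possible on the same instance. For fixed thresholds and $\delta$, the results are as follows.

| Class of algorithms | Best exponent of $K$ in the competitive ratio | Where |
|---|---|---|
| Index that depends on the round number | $0$ | Proposition 1 |
| **Static index** | $\mathbf{1/3}$ | Theorems 1 and 5 |
| **Static index that uses neither $K$ nor labels** | $\mathbf{\sqrt2-1}$ | Theorems 2 and 5 |
| Algorithm of Tabata et al., with any index | $1$ | Proposition 2 |

The two middle rows are the main results. The lower bounds allow randomized indices that use the arm's whole history, and stopping conditions that pool evidence across arms. The first row adapts the nested sets of Katz-Samuels and Jamieson, and is included for comparison.

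The obstruction comes from the asymmetry of the problem. Since one arm suffices for a positive answer, the effort that an ambiguous arm deserves depends on how many other arms are ambiguous. A static index cannot see this.

## 2 Preliminary

Throughout, $K\ge2$, $\frac14\le\theta_L<\theta_U\le\frac34$ and $0<\delta\le\frac1{10}$. Arm $i$ produces independent Bernoulli losses $X_i(1),X_i(2),\dots$ with mean $\mu_i\in[0,1]$, and $\hat\mu_i(n)$ is the average of the first $n$. An arm is *positive* if $\mu_i\ge\theta_U$, *negative* if $\mu_i<\theta_L$, and *neutral* otherwise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\Delta$, $g_i$ | $\theta_U-\theta_L$ and $\mu_i-\theta_L$ |
| $L$, $\Lambda$ | $\ln(1/\delta)$ and $\ln(K/(\Delta\delta))$ |
| $T$, $N_i$ | stopping time and total number of draws of arm $i$ |
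| $d(x,y)$ | Kullback–Leibler divergence between Bernoulli distributions |

**Definition 1** (Tabata et al. 2019). A *$(\Delta,\delta)$-BAEC algorithm* stops almost surely on every instance. It outputs "positive" with probability at least $1-\delta$ if some arm is positive, and "negative" with probability at least $1-\delta$ if all arms are negative.

We number the arms so that $\mu_1\ge\dots\ge\mu_K$. The player sees them under uniformly random *labels* $1,\dots,K$, as in Simchowitz et al. (2017) and Chen et al. (2017). The symbols $\mathbb P_\mu$ and $\mathbb E_\mu$ include this randomness.

**Definition 2.** Let $\mathrm{OPT}(\mu)$ be the infimum of $\mathbb E_\mu[T]$ over all $(\Delta,\delta)$-BAEC algorithms. The *competitive ratio* of an algorithm for $K$ arms is
$$\rho_K=\sup_\mu\frac{\mathbb E_\mu[T]}{\mathrm{OPT}(\mu)}.$$

**Definition 3.** A *static index policy* first draws a random seed $\omega$. It gives the arm with label $a$ and loss history $h$ an index $f(\omega,a,h)\in[-\infty,\infty]$. It always draws the arm of largest index, breaking ties by label. The function $f$ may depend on $K$, $\delta$ and the thresholds.

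The policy is *$K$-free* if $f(\omega,a,h)=\phi(\omega_a,h)$, where the $\omega_a$ are independent and uniform on $(0,1)$, and the same $\phi$ is used for all $K$.

Discarding an arm because of its own losses is expressed by the index $-\infty$. In both classes the stopping condition and the output are unrestricted. They may use $K$, the seed and all observations.

We need two standard facts. First, $\mathbb P_\mu[T\le t,\ \text{"positive"}]$ is a polynomial in $\mu$ for each $t$. By continuity, every BAEC algorithm satisfies
$$\mathbb P_\mu[\text{"positive"}]\le\delta\quad\text{whenever all }\mu_i\le\theta_L.\tag{1}$$

Second, consider a run cut off at a bounded stopping time, in which arm $j$ is drawn $N'_j$ times. Let $\mathcal E$ be an event determined by this run, the labels and the algorithm's internal randomness. The chain rule for divergence (see Garivier et al. 2019) and Pinsker's inequality give
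$$2\bigl(\mathbb P_\nu[\mathcal E]-\mathbb P_{\nu'}[\mathcal E]\bigr)^2\le\sum_j\mathbb E_\nu[N'_j]\,d(\nu_j,\nu'_j),\tag{2}$$
where arms that are never drawn contribute zero. We use (2) together with
$$d(x,y)\le\frac{(x-y)^2}{y(1-y)}\le10(x-y)^2\qquad\text{for }y\in[\tfrac14,\tfrac78].$$

## 3 Sample Complexity Lower Bounds

### 3.1 Static Index Policies

**Theorem 1.** Every $(\Delta,\delta)$-BAEC algorithm that uses a static index policy has
$$\rho_K\ge c\left(\frac{K}{\ln(1/\delta)}\right)^{1/3}.$$

**Theorem 2.** Suppose that a $K$-free policy, with some stopping condition for each $K$, gives $(\Delta,\delta)$-BAEC algorithms. Then for infinitely many $K$,
$$\rho_K\ge c\left(\frac{K}{\ln(1/\delta)}\right)^{\sqrt2-1}.$$

*Proof.* See Appendix A. □

The idea behind Theorem 1 is as follows. Suppose that the policy spends about $x$ draws on a typical arm of mean $\theta_L$ before moving on. If all arms are of this kind except one with mean $1$, it loses a factor $x$.

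Now keep only $m$ of the arms of mean $\theta_L$ and give the others mean $0$. The $m$ arms are treated exactly as before, so they receive about $mx$ draws. This is too few to notice that their means have been raised by about $(mx)^{-1/2}$. The policy then makes order $K$ draws, although order $K/m+mx$ suffice. The two losses, $x$ and $\sqrt{K/x}$, balance at $K^{1/3}$.

**Remark 1.** The proofs use the index only while some arm is still undrawn. They therefore cover every policy that follows a static index during that period and behaves arbitrarily afterwards. This includes UCB and LUCB, the other two policies considered by Tabata et al.

**Remark 2.** All the hard instances contain a positive arm. If $\Delta\le\frac1{60}(L/K)^{1/3}$, Theorem 1 needs no neutral arms. The raised arms are then positive, and the arms of mean $\theta_L$ can be lowered slightly because $\mathbb P_\mu[T>x]$ is continuous in $\mu$.

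### 3.2 Arbitrary Algorithms

To show that Theorems 1 and 2 are tight, we need a lower bound on $\mathrm{OPT}(\mu)$ for every $\mu$. Define
$$Q(\epsilon)=\sum_{j=1}^K\frac1{\max\{\epsilon,-g_j\}^2},\qquad H(\mu)=\min\Bigl\{Q(\Delta),\ \min_{i:\,g_i>0}\frac{Q(g_i)}{i}\Bigr\}.$$

**Theorem 3.** For every instance, $\mathrm{OPT}(\mu)\ge c\,H(\mu)/\ln^2K$.

*Proof.* See Appendix B. □

**Remark 3.** Theorem 3 is the analogue of the $\delta$-independent part of the lower bound of Li and Cheung (2026). Its proof uses the exchange of two arms, as they and Simchowitz et al. (2017) do. We cannot quote their theorem, because it concerns Gaussian arms, very small $\delta$, and algorithms that must name an arm.

## 4 Algorithm

Following Tabata et al., we use asymmetric confidence bounds, of which only the lower one involves $K$:
$$\underline\mu_i(n)=\hat\mu_i(n)-\sqrt{\frac1{2n}\ln\frac{2Kn^2}\delta},\qquad \overline\mu_i(n)=\hat\mu_i(n)+\sqrt{\frac1{2n}\ln\frac{4n^2}{\delta\Delta^2}}.\tag{3}$$
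Set $\overline\mu_i(0)=\infty$. An arm with $n_i$ draws is *live* if $\overline\mu_i(n_i)\ge\theta_L$.

> **Algorithm 1** (with arm selection policy ASP)
>
> 1. Give each arm an independent *tag* $U_i$, uniform on $(0,1)$.
> 2. If some tag is below $u_0=\delta/(4K)$, return "negative".
> 3. For $t=1,2,\dots$:
>    - Draw the arm $i$ chosen by ASP and update $n_i$.
>    - If $\underline\mu_i(n_i)\ge\theta_L$, return "positive".
>    - If $\overline\mu_i(n_i)<\theta_U$, mark arm $i$ as *cleared*.
>    - If all arms are cleared, return "negative".

Step 2 belongs to the stopping condition. It spends $\delta/4$ of the error probability to exclude very long runs. A cleared arm may still be drawn as long as it is live, because a neutral arm can justify the answer "positive".

Our static index is a weighted round robin, in the spirit of Levin's (1973) universal search:
$$\mathrm{WRR}_w(i)=\begin{cases}-(n_i+1)\,w(U_i)&\text{if arm $i$ is live},\\-\infty&\text{otherwise.}\end{cases}$$
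We use two weight functions,
$$w_1(u)=u\,(u+K^{-1/3}),\qquad w_2(u)=u^{\sqrt2}.$$
The tags form the seed. Since $w_2$ and $\overline\mu_i$ do not involve $K$, the policy $\mathrm{WRR}_{w_2}$ is $K$-free.

For comparison we define a time-dependent policy $\mathrm{NEST}$. Let $J=\lceil\log_2K\rceil$, and say that round $t$ has *phase* $k=t\bmod(J+1)$. In phase $k$, the policy draws a least-drawn live arm among those with $U_i\le2^{-k}$. If there is none, it draws any live arm. This rule maximizes an index that depends on $t$ and on the arm's own tag and history.

## 5 Sample Complexity Upper Bounds

### 5.1 Sample Complexity of $\mathrm{WRR}_w$

**Theorem 4.** With $\mathrm{WRR}_{w_1}$, $\mathrm{WRR}_{w_2}$ or $\mathrm{NEST}$, Algorithm 1 is a $(\Delta,\delta)$-BAEC algorithm.

*Proof.* See Appendix C. □

**Theorem 5.** On every instance, Algorithm 1 satisfies
$$\mathbb E_\mu[T]\le\begin{cases}C\,K^{1/3}\Lambda^2\,H(\mu)&\text{with }\mathrm{WRR}_{w_1},\\[2pt] C\,(K/\delta)^{\sqrt2-1}\Lambda\,H(\mu)&\text{with }\mathrm{WRR}_{w_2}.\end{cases}$$

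*Proof.* See Appendix D. □

Theorems 1–5 together give the main conclusion.

**Corollary 1.** The infimum $\rho_K^*$ of the competitive ratio over BAEC algorithms with a static index policy satisfies
$$c\,(K/L)^{1/3}\le\rho_K^*\le C\,K^{1/3}\Lambda^2\ln^2K.$$
For fixed thresholds and $\delta$, the minimum of $\limsup_{K\to\infty}\ln\rho_K/\ln K$ is $1/3$ over static index policies and $\sqrt2-1$ over $K$-free policies.

### 5.2 Comparison with a Time-Dependent Index

**Proposition 1.** With $\mathrm{NEST}$, Algorithm 1 satisfies $\mathbb E_\mu[T]\le C\Lambda H(\mu)\ln K$ on every instance. Hence $\rho_K\le C\Lambda\ln^3K$.

*Proof.* See Appendix E. □

A single algorithm thus comes within logarithmic factors of $\mathrm{OPT}$ everywhere. The losses in Theorems 1 and 2 are not a cost of adapting to an unknown instance.

### 5.3 Comparison with the Algorithm of Tabata et al.

Let
$$N_\Delta=\Bigl\lceil\tfrac{2e}{(e-1)\Delta^2}\ln\tfrac{2\sqrt K}{\Delta^2\delta}\Bigr\rceil,\qquad T_\Delta=\Bigl\lceil\tfrac2{\Delta^2}\ln\tfrac{\sqrt KN_\Delta}\delta\Bigr\rceil.$$
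Their algorithm returns "positive" when some arm satisfies
$$\hat\mu_i(n)-\sqrt{\tfrac1{2n}\ln\tfrac{KN_\Delta}\delta}\ge\theta_L.\tag{4}$$
It discards an arm once its upper confidence bound is below $\theta_U$, and returns "negative" when no arm is left. They prove that, for any index, this is a $(\Delta,\delta)$-BAEC algorithm that draws each arm at most $T_\Delta\le N_\Delta$ times.

**Proposition 2.** For any index, including $\mathrm{APT_P}$, this algorithm has $\rho_K\ge cK/(L\,T_\Delta^2)$.

*Proof.* See Appendix F. □

For fixed $\Delta$ and $\delta$ we have $T_\Delta=O(\ln K)$. Since $T\le KT_\Delta$, the ratio is $K^{1+o(1)}$. This loss comes from discarding neutral arms. By Corollary 1, changing the stopping condition and choosing the best static index reduces the exponent from $1$ to $1/3$ and no further.

## 6 Conclusions

At a fixed error rate, the price of a static index in bad arm existence checking is $K^{1/3}$ up to logarithms, and the exponent becomes $\sqrt2-1$ for $K$-free indices. No refinement of $\mathrm{APT_P}$ within its class can therefore be nearly optimal on all instances. Letting the index depend on the round number removes the polynomial loss.

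Our bounds do not determine the logarithmic factors or the joint dependence on $K$ and $\delta$. In particular, Theorems 1 and 2 become trivial as $\delta\to0$ with $K$ fixed. They do not cover policies that resample every index in every round, such as Thompson sampling. We also leave open whether a deterministic function of $(n_i,\hat\mu_i)$ alone attains the two exponents.

## A Proofs of Theorems 1 and 2

For $1\le m\le K-1$ and $0\le\epsilon\le\frac1{20}$, define the $K$-armed instance
$$\mu^{K,m,\epsilon}=(1,\ \underbrace{\theta_L+\epsilon,\dots,\theta_L+\epsilon}_{m},\ 0,\dots,0).$$
We call arms $2,\dots,m+1$ the *middle arms*.

**Lemma 1.** We have $\mathrm{OPT}(\mu^{K,m,0})\le C(K+L)$. For $\epsilon>0$, we have $\mathrm{OPT}(\mu^{K,m,\epsilon})\le C(K/m+L/\epsilon^2)$.

*Proof.* Take a test that can only output "positive", and that does so with probability at most $\delta/2$ when all means are at most $\theta_L$. Alternate its draws with those of any $(\Delta,\delta/2)$-BAEC algorithm, on separate samples, and return the first output. The result is a $(\Delta,\delta)$-BAEC algorithm. So it suffices to give a fast test for each instance.

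For $\epsilon=0$, go through the arms once and draw each until it shows a $0$. Output "positive" as soon as an arm shows $r=\lceil4\ln(2K/\delta)\rceil$ ones. The probability of a false output is at most $K(3/4)^r\le\delta/2$. On $\mu^{K,m,0}$ the test always gives an output, after at most $4K+r$ draws in expectation.

For $\epsilon>0$, draw uniformly random arms until a $1$ appears, and from then on draw only that arm. Let $S$ be the sum of $X-\theta_L-\epsilon/2$ over its subsequent losses $X$. Output "positive" when $S\ge h=\ln(2/\delta)/(4\epsilon)$.

If the arm has mean at most $\theta_L$, then $e^{4\epsilon S}$ is a supermartingale by Hoeffding's lemma. Ville's inequality bounds the probability of a false output by $\delta/2$. On $\mu^{K,m,\epsilon}$, the first stage takes at most $4K/m$ expected draws and selects an arm of mean at least $\theta_L+\epsilon$. By Wald's identity, the second stage takes at most $2(h+1)/\epsilon$ expected draws. □

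Now fix a BAEC algorithm with a static index policy. Let $\sigma\le\infty$ be the round in which the policy, run without stopping, first draws arm $1$. For $j\ne1$, let $G_j\le\infty$ be the least $n\ge0$ such that arm $j$, after $n$ draws, ranks below the undrawn arm $1$. The ranking includes the tie rule.

The variable $G_j$ depends only on the seed, the labels of arms $1$ and $j$, and the losses of arm $j$. Moreover,
$$\text{arm $j$ is drawn at most $G_j$ times before round $\sigma$, and exactly $G_j$ times if }\sigma<\infty.\tag{5}$$
Indeed, after $G_j$ draws arm $j$ cannot be chosen while arm $1$ is undrawn, and in round $\sigma$ arm $j$ ranks below arm $1$. Tabata et al. use a decoupling of this kind in their upper bound for $\mathrm{APT_P}$.

Put $W_m=G_2+\dots+G_{m+1}$.

**Lemma 2.** Let $\mathbb P$ denote probability under $\mu^{K,m,0}$.

(a) If $\mathbb P[W_m>x]\ge\frac14$, then $\mathbb E[T]\ge x/20$ on $\mu^{K,m,0}$.

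(b) If $\mathbb P[W_m\le n]\ge\frac58$ for an integer $n\ge1$, then $\mathbb E[T]\ge K/48$ on $\mu^{K,m,\epsilon}$, where $\epsilon=1/(20\sqrt n)$.

*Proof.* The event $\{T<\sigma,\ \text{"positive"}\}$ does not involve the losses of arm $1$. Its probability is unchanged if $\mu_1$ is replaced by $0$, so it is at most $\delta$ by (1). The output "negative" also has probability at most $\delta$, since arm $1$ is positive. Hence
$$\mathbb P[T<\sigma]\le2\delta\le\tfrac15.\tag{6}$$

(a) By (5), $T\ge\sigma$ implies $T>W_m$. Thus $\mathbb P[T>x]\ge\frac14-\frac15=\frac1{20}$.

(b) The initial ranking of the labels is a function of the seed, so the initial rank of arm $1$ is uniform on $\{1,\dots,K\}$. Every arm ranked above it is drawn before it. Therefore $\mathbb P[\sigma\le K/8]\le\frac18$.

Let $\mathcal E$ be the event that $T>\lfloor K/8\rfloor$ and that middle arms are drawn in at most $n$ of the first $\lfloor K/8\rfloor$ rounds. By (5), $\mathcal E$ contains $\{W_m\le n,\ K/8<\sigma\le T\}$. With (6),
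$$\mathbb P[\mathcal E]\ge\tfrac58-\tfrac18-\tfrac15=\tfrac3{10}.$$

Cut the run after $\lfloor K/8\rfloor$ rounds, or just before the $(n+1)$th draw of a middle arm if that comes first. The cut run determines $\mathcal E$. By (2), raising the middle arms by $\epsilon$ changes the probability of $\mathcal E$ by at most $\sqrt{5n\epsilon^2}<0.12$. So on $\mu^{K,m,\epsilon}$ we have $T>K/8$ with probability at least $\frac16$. □

*Proof of Theorem 1.* Let $R=(K/L)^{1/3}$. Since $\rho_K\ge1$, we may assume $R\ge1$, that is, $L\le K$. Put $m=\lfloor R\rfloor\le K-1$ and $x=m(K-1)$, and consider the instance $\mu^{K,K-1,0}$.

If $\mathbb P[W_{K-1}>x]\ge\frac14$, then Lemmas 1 and 2(a) give
$$\rho_K\ge\frac{c\,m(K-1)}{K+L}\ge cR.$$

Otherwise $\mathbb P[W_{K-1}\le x]>\frac34$. The labels are uniformly random, so $G_2,\dots,G_K$ are exchangeable. It follows that
$$\mathbb E\bigl[W_m\mathbf 1\{W_{K-1}\le x\}\bigr]=\frac m{K-1}\,\mathbb E\bigl[W_{K-1}\mathbf 1\{W_{K-1}\le x\}\bigr]\le m^2.$$
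Markov's inequality gives $\mathbb P[W_m\le8m^2]\ge\frac34-\frac18=\frac58$.

The variable $W_m$ does not depend on the losses of arms $m+2,\dots,K$, so the same bound holds on $\mu^{K,m,0}$. Apply Lemma 2(b) with $n=8m^2$, and then Lemma 1. Since $m\ge R/2$ and $Lm^2\le K/R$,
$$\rho_K\ge\frac{cK}{K/m+Lm^2}\ge cR.\qquad\square$$

*Proof of Theorem 2.* For a $K$-free policy, $W_m$ is a function of the seeds of arms $1,\dots,m+1$, the relative order of their labels, and the losses of the middle arms. Its law on $\mu^{K,m,0}$ is therefore the same for all $K>m$.

Take any integer $m\ge L$ and put $n=\lceil m^{\sqrt2}\rceil$. If $\mathbb P[W_m>n]\ge\frac14$, choose $K=m+1$. Lemmas 1 and 2(a) give
$$\rho_K\ge cn/m\ge cK^{\sqrt2-1}.$$

Otherwise choose $K=\lceil Lmn\rceil$, so that $K/L\le4m^{1+\sqrt2}$. Lemmas 1 and 2(b) give
$$\rho_K\ge\frac{cK}{K/m+Ln}\ge cm\ge c\,(K/L)^{1/(1+\sqrt2)}=c\,(K/L)^{\sqrt2-1}.$$
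In both cases $K>m$, and $m$ can be arbitrarily large. □

## B Proof of Theorem 3

Fix a BAEC algorithm with $\mathbb E_\mu[T]<\infty$, and put $t=\lfloor10\,\mathbb E_\mu[T]\rfloor$. Then $\mathbb P_\mu[T\le t]\ge0.9$. In this appendix $N_j$ counts only draws in the first $t$ rounds, so $\sum_jN_j\le t$.

Let $\ell=\ln(2K)$, and let $\nu$ be the instance with $\nu_j=\min\{\mu_j,\theta_L\}$. We show that $t\ge cH(\mu)/\ell^2$. If $g_1\le0$, then $\nu=\mu$ and we go directly to Step 3. Otherwise define
$$F(x)=\mathbb E_\nu[\min\{N_1,x\}].$$
The function $F$ is nondecreasing and $F(x)/x$ is nonincreasing. Because the labels are random, arm $1$ can be replaced in this definition by any arm with $g_j\ge0$.

**Step 1: comparing arm 1 with the other arms.** Put $s_j=\lceil1/(400\ell g_j^2)\rceil$ if $g_j<0$, and $s_j=\infty$ otherwise. We claim that
$$F(s_j)\le9\,\mathbb E_\nu[N_j]+t/K.\tag{7}$$
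This is clear if $g_j\ge0$, so let $g_j<0$ and $1\le s\le s_j$.

Let $B$ be the event that arm $1$ receives its $s$th draw within $t$ rounds, at a time when arm $j$ has fewer than $s$ draws. Then $\{N_1\ge s\}\subseteq\{N_j\ge s\}\cup B$. Let $\nu'$ be $\nu$ with the means of arms $1$ and $j$ exchanged. By symmetry,
$$\mathbb P_{\nu'}[B]\le\mathbb P_{\nu'}[N_1\ge s]=\mathbb P_\nu[N_j\ge s].$$

The event $B$ involves only the first $s-1$ losses of each of these two arms. If $s=1$, it has the same probability under $\nu$ and $\nu'$. If $s\ge2$, then $(s-1)g_j^2\le1/(400\ell)$, so both means lie in $[\frac15,\frac34]$. The log-likelihood ratio of $\nu$ to $\nu'$ on these losses is
$$Z=\lambda\sum_{r<s}\bigl(X_1(r)-X_j(r)\bigr),\qquad\lambda=\ln\frac{\theta_L(1-\nu_j)}{\nu_j(1-\theta_L)}\le7|g_j|.$$
We have $\mathbb E_\nu[Z]=\lambda(s-1)|g_j|\le1$. By Hoeffding's inequality,
$$\mathbb P_\nu[Z>2]\le e^{-1/((s-1)\lambda^2)}\le e^{-\ell}\le1/K.$$

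In either case $\mathbb P_\nu[B]\le e^2\,\mathbb P_{\nu'}[B]+1/K$, and so
$$\mathbb P_\nu[N_1\ge s]\le9\,\mathbb P_\nu[N_j\ge s]+1/K.$$
Summing over $s\le\min\{s_j,t\}$ proves (7). Summing (7) over $j$ gives $\sum_jF(s_j)\le10t$.

For $\epsilon>0$, the number $y_j=\max\{\epsilon,-g_j\}^{-2}/(400\ell)$ is at most $\min\{s_j,\epsilon^{-2}\}$. Hence $F(s_j)\ge F(y_j)\ge y_j\epsilon^2F(\epsilon^{-2})$. Summing over $j$ gives
$$\epsilon^2F(\epsilon^{-2})\le\frac{4000\,\ell\,t}{Q(\epsilon)}.$$
Since $Q(g_i)\ge iH(\mu)$ whenever $g_i>0$, and $\sum_{i\le K}1/i\le2\ell$, we obtain
$$z:=\sum_{i:\,g_i>0}g_i^2F(g_i^{-2})\le\frac{C\ell^2t}{H(\mu)}.$$
If $z\ge1/2000$, the theorem follows. Assume from now on that $z<1/2000$.

**Step 2: the algorithm also stops early on $\nu$.** For $g_i>0$ put $b_i=\lfloor g_i^{-2}/64\rfloor$. Let $D$ be the event that $N_i>b_i$ for some such $i$. By Markov's inequality,
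$$\mathbb P_\nu[D]\le\sum_{i:\,g_i>0}64g_i^2F(g_i^{-2}/64)\le64z.$$

Cut the run after $t$ rounds, or just before a draw that would cause $D$ if that comes first. The cut run determines $\{T\le t\}\cup D$. It never draws an arm with $b_i=0$, and every arm with $b_i\ge1$ has $\mu_i\le\frac78$. The right side of (2) for the pair $(\nu,\mu)$ is therefore at most $\sum_{i:\,g_i>0}10g_i^2F(b_i)\le10z$. Thus
$$\mathbb P_\nu[T\le t]\ge0.9-\sqrt{5z}-64z\ge0.8.$$

**Step 3: stopping on $\nu$ is expensive.** By (1), the event $\{T\le t,\ \text{"negative"}\}$ has probability at least $0.7$ under $\nu$. If the mean of any one arm $j$ is raised to $\theta_U$, it has probability at most $0.1$. By (2),
$$0.72\le10\,(\theta_U-\nu_j)^2\,\mathbb E_\nu[N_j]\le40\max\{\Delta,-g_j\}^2\,\mathbb E_\nu[N_j].$$
Solving for $\mathbb E_\nu[N_j]$ and summing over $j$ gives $t\ge cQ(\Delta)\ge cH(\mu)$. □

## C Proof of Theorem 4

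Call arm $i$ *sound* if $\overline\mu_i(n)\ge\mu_i$ for all $n$. Let $\tau_i$ be the first $n$ with $\overline\mu_i(n)<\theta_L$ or $\underline\mu_i(n)\ge\theta_L$. Both notions depend only on the losses of arm $i$.

Let $s(x)$ be the least positive integer from which on both square roots in (3) are at most $x/2$. Substituting $n\ge C\Lambda/x^2$ in (3) shows that
$$s(x)\le C\Lambda/x^2\qquad\text{for }\Delta/\sqrt K\le x\le1.$$

**Lemma 3.** The following hold for all three policies.

(a) Each arm is unsound with probability at most $\delta\Delta^2/2$.

(b) At the start of every round played, some live arm has fewer than $s(\Delta)$ draws.

(c) At the start of every round played, each sound arm with $g_i\ge\epsilon>0$ is live and has fewer than $s(\epsilon)$ draws.

(d) We have $N_i\le\tau_i$. If $|g_i|\ge\Delta/\sqrt K$, then $\mathbb E[\tau_i]\le C\Lambda/g_i^2$.

*Proof.* (a) By Hoeffding's inequality, the probability is at most $\sum_n\delta\Delta^2/(4n^2)$.

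(b) Some arm is not cleared, and it is live. Had it been drawn $s(\Delta)$ times, we would have $\underline\mu_i\ge\overline\mu_i-\Delta\ge\theta_L$, and the algorithm would have stopped.

(c) The arm is live because $\overline\mu_i\ge\mu_i>\theta_L$. After $s(\epsilon)$ draws we would have $\underline\mu_i\ge\mu_i-\epsilon\ge\theta_L$.

(d) By (b), only live arms are drawn, which gives $N_i\le\tau_i$. For $n\ge s(|g_i|)$, the event $\tau_i>n$ requires $\hat\mu_i(n)$ to deviate from $\mu_i$ by at least $|g_i|/2$ towards $\theta_L$. This has probability at most $e^{-ng_i^2/2}$. Hence $\mathbb E[\tau_i]\le s(|g_i|)+2/g_i^2$. □

*Proof of Theorem 4.* Under $\mathrm{WRR}_w$, the arm $j$ that is drawn satisfies
$$(n_j+1)\,w(U_j)\le(n_i+1)\,w(U_i)\quad\text{for every live arm }i.\tag{8}$$
By Lemma 3(b), $N_jw(U_j)\le s(\Delta)w(1)$, so the algorithm stops. Under $\mathrm{NEST}$, Lemma 3(b) allows at most $Ks(\Delta)$ rounds of phase $0$, so it stops too.

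If all arms are negative, the probability of "positive" is at most $\sum_{i,n}\delta/(2Kn^2)\le\delta$. If arm $1$ is positive, the output "negative" requires a tag below $u_0$ or that arm $1$ be unsound. This has probability at most $\delta/4+\delta/2$. □

## D Proof of Theorem 5

Write $H=H(\mu)$. We choose $(m,\epsilon)$ with $H=Q(\epsilon)/m$ as follows.

- **Case I:** $H=Q(\Delta)$. Take $m=1$ and $\epsilon=\Delta$.
- **Case II:** otherwise. Take $m$ attaining the inner minimum in the definition of $H$, and $\epsilon=g_m$.

In Case II, arms $1,\dots,m$ each contribute $\epsilon^{-2}$ to $Q(\epsilon)$, so $\epsilon^{-2}\le H\le K/\Delta^2$. Thus in both cases
$$H\ge1,\qquad\epsilon\ge\Delta/\sqrt K,\qquad\text{and}\quad\epsilon^{-2}\le H\ \text{ if }m>1.\tag{9}$$

Put $q_j=\max\{\epsilon,-g_j\}^{-2}$, so that $\sum_jq_j=mH$. Call arm $j$ *far* if $g_j\le-\epsilon$, and *near* otherwise. Let $\bar q_j=q_j$ for far arms and $\bar q_j=\infty$ for near arms.

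**Lemma 4.** For $w\in\{w_1,w_2\}$ and every arm $j$, we have $\mathbb E[N_j]\le C\Lambda I_j$, where
$$I_j=\int_{u_0}^1\min\Bigl\{\bar q_j,\ \frac{w(1/m)}{\epsilon^2w(u)}\Bigr\}\,du.$$

*Proof.* In Case II with $m=j=1$, Lemma 3(d) gives $\mathbb E[N_1]\le C\Lambda\epsilon^{-2}$, while $I_1\ge(1-u_0)\epsilon^{-2}$. We exclude this situation from now on.

It suffices to find a variable $V_j$, independent of $U_j$, such that
$$N_j\,w(U_j)\le V_j\qquad\text{and}\qquad\mathbb E[V_j]\le C\Lambda\epsilon^{-2}w(1/m).\tag{10}$$
Indeed, then $N_j\le\mathbf 1\{U_j\ge u_0\}\min\{\tau_j,V_j/w(U_j)\}$. Condition on $U_j$, bound the expected minimum by the minimum of the expectations, and apply Lemma 3(d) to far arms.

In Case I, take $V_j=s(\Delta)w(1)$.

In Case II, let $S_j$ be the set of sound arms in $\{1,\dots,m\}\setminus\{j\}$. Let $U_j^*$ be the smallest tag in $S_j$, with $U_j^*=1$ if $S_j$ is empty. Define
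$$V_j=\begin{cases}s(\epsilon)\,w(U_j^*)&\text{if }S_j\ne\emptyset,\\ s(\Delta)\,w(1)&\text{if }S_j=\emptyset.\end{cases}$$
The first part of (10) follows from (8) and Lemma 3(b,c).

There are at least $m/2$ candidates for $S_j$, and they are independent. By Lemma 3(a),
$$\mathbb P[U_j^*>u]\le e^{-mu/4},\qquad\mathbb P[S_j=\emptyset]\le\Delta^22^{-m/2}.\tag{11}$$
Both weights satisfy $w(u)\le\max\{1,(mu)^2\}\,w(1/m)$, and (11) gives $\mathbb E[(mU_j^*)^2]\le32$. Therefore
$$\mathbb E[V_j]\le\bigl(33\,s(\epsilon)+s(\Delta)\Delta^2m^22^{-m/2}\bigr)\,w(1/m)\le C\Lambda\epsilon^{-2}w(1/m).\qquad\square$$

*Proof of Theorem 5.* By Lemma 4, it suffices to bound $\sum_jI_j$. For either weight,
$$\sum_{j\text{ far}}I_j\le\sum_jq_j=mH.\tag{12}$$

*The weight $w_1$.* Note that $\ln(1/u_0)\le C\Lambda$. For a near arm, use $w_1(1/m)\le2/m$ and $w_1(u)\ge K^{-1/3}u$ to get $I_j\le CK^{1/3}\Lambda q_j/m$. The near arms thus contribute at most $CK^{1/3}\Lambda H$.

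If $m\le K^{1/3}$, the far arms are handled by (12). Otherwise $w_1(1/m)\le2K^{-1/3}/m$. Use $\min\{x,y\}\le\sqrt{xy}$ and $w_1(u)\ge u^2$, followed by the Cauchy–Schwarz inequality and (9):
$$\sum_{j\text{ far}}I_j\le C\Lambda\sqrt{\frac{K^{-1/3}}{m\epsilon^2}}\sum_j\sqrt{q_j}\le C\Lambda\sqrt{\frac{K^{-1/3}H}{m}}\,\sqrt{KmH}=CK^{1/3}\Lambda H.$$

*The weight $w_2$.* Write $\gamma=\sqrt2$. For a near arm,
$$I_j\le\frac{u_0^{1-\gamma}}{(\gamma-1)m^\gamma\epsilon^2}\le C(K/\delta)^{\gamma-1}\frac{q_j}m.$$
The near arms thus contribute at most $C(K/\delta)^{\gamma-1}H$.

If $m\le K^{\gamma-1}$, the far arms are handled by (12). Otherwise use the identity
$$\int_0^\infty\min\{q,\beta u^{-\gamma}\}\,du=\frac\gamma{\gamma-1}\,q^{1-1/\gamma}\beta^{1/\gamma}$$
with $\beta=\epsilon^{-2}m^{-\gamma}$. By (9) and Hölder's inequality,
$$\sum_{j\text{ far}}I_j\le\frac{CH^{1/\gamma}}m\sum_jq_j^{1-1/\gamma}\le\frac{CH^{1/\gamma}}m\,K^{1/\gamma}(mH)^{1-1/\gamma}=C\Bigl(\frac Km\Bigr)^{1/\gamma}H.$$
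Finally, $(K/m)^{1/\gamma}\le K^{(2-\gamma)/\gamma}=K^{\gamma-1}$, because $\gamma^2=2$. □

## E Proof of Proposition 1

We keep the notation of Appendix D. Let $M_k$ be the number of rounds of phase $k$ that are played. Then $T\le(J+1)(1+\min_kM_k)$, so it suffices to prove $\mathbb E[\min_kM_k]\le C\Lambda H$.

By Lemma 3(b,d),
$$M_0\le\sum_j\min\{\tau_j,s(\Delta)\}.$$
The expectation of the right side is at most $C\Lambda Q(\Delta)$, which settles Case I.

In Case II, let $\mathcal F$ be the event that none of arms $1,\dots,m$ is sound. It has probability at most $\Delta^22^{-m}$ and is independent of the far arms. Bounding the far terms by $\tau_j$ and the near terms by $s(\Delta)$ gives
$$\mathbb E[M_0\mathbf 1_{\mathcal F}]\le C\Lambda2^{-m}\sum_jq_j\le C\Lambda H.$$

Outside $\mathcal F$, let $U^*$ be the smallest tag of a sound arm among $1,\dots,m$. Let $k\le J$ be the largest integer with $U^*\le2^{-k}$. Then $2^{-k}\le2U_j^*+1/K$ for every $j$. By Lemma 3(c,d),
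$$M_k\le\sum_j\min\{\tau_j,s(\epsilon)\}\,\mathbf 1\{U_j\le2U_j^*+1/K\}.$$
The two factors in each term are independent. The first has expectation at most $C\Lambda q_j$. The second has expectation at most $9/m$, by (11) if $m\ge2$ and trivially if $m=1$. The sum therefore has expectation at most $C\Lambda H$.

The bound on $\rho_K$ follows from Theorem 3. □

## F Proof of Proposition 2

Take $\epsilon=1/(20T_\Delta)$ and the instance $\mu^{K,K-1,\epsilon}$. By Lemma 1, its optimal expected stopping time is at most $CLT_\Delta^2$.

By Hoeffding's inequality, an arm of mean $\theta_L$ satisfies (4) for some $n\le T_\Delta$ with probability at most $T_\Delta\delta/(KN_\Delta)\le\delta/K$. Raising its mean by $\epsilon$ multiplies the probability of any sequence of $T_\Delta$ losses by at most $(1+4\epsilon)^{T_\Delta}\le e^{1/5}$. So the probability that some middle arm triggers "positive" is at most $e^{1/5}\delta<\frac18$. If none does, the algorithm cannot stop before drawing arm $1$.

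Until arm $1$ is drawn, the run can be coupled with a run on $K$ arms that all have mean $\theta_L+\epsilon$. That run is independent of the label of arm $1$. Hence arm $1$ is drawn within the first $K/2$ rounds with probability at most $\frac12$.

It follows that $T>K/2$ with probability at least $\frac38$, and so $\rho_K\ge cK/(LT_\Delta^2)$. □
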